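# The Maximum Risk of Ensemble Minimax Rules: Sharp Bounds and a Repair

Claude

*Autonomous unpublished manuscript*

A rule for estimating $k\ge3$ normal means with unit variances is ensemble minimax if its Bayes risk is at most that of the MLE whenever the means are a sample from a centered normal distribution. We ask how large its ordinary risk can be, the risk of the MLE being 1. For spherically symmetric rules the risk never exceeds $\mu+5/k$, where $\mu=1.13488\ldots$, and $\mu$ cannot be lowered. For admissible symmetric rules the worst case is $1+(1+o(1))\sqrt{2\log k/k}$ as $k\to\infty$. For Bayes rules against normal scale mixtures the excess is asymptotically smaller by the factor $6-4\sqrt2$. Finally, for every $k\geq 3$, a bootstrap average of the shrinkage factor turns any symmetric ensemble minimax rule into an exactly minimax one.

## 1. TWO RISK FUNCTIONS

Efron and Morris [10] studied Stein-type estimators through their Bayes risks under normal priors. For spherically symmetric rules these determine the ordinary risk function, by completeness. However, as they noted, an inequality between Bayes risks need not carry over to the ordinary risks. This article determines how much of the comparison with the MLE does carry over.

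We observe $x_i|\theta_i\sim N(\theta_i,1)$ independently, $i=1,\dots,k$, $k\ge3$. A rule $\delta$ has risk $R(\theta,\delta)=E_\theta\|\delta-\theta\|^2/k$, and is minimax if this never exceeds 1. Let $R(B,\delta)$ be its Bayes risk when the $\theta_i$ are independently $N(0,A)$, where

$$B=1/(A+1),\qquad C=1-B .$$

The Bayes rule is $Cx$, with risk $C$. The relative savings loss of [10] is

$$\mathrm{RSL}(B,\delta)=\frac{R(B,\delta)-C}{B}=\frac{E_B\|\delta-Cx\|^2}{kB}. \tag{1.1}$$

The James–Stein rule $\delta^1$ has $\mathrm{RSL}=2/k$ for all $B$, which is the minimax value of the RSL [10]. We call $\delta$ *ensemble minimax* if $\mathrm{RSL}(B,\delta)\le1$ for all $B\in(0,1]$.

This criterion is developed in [6, 13, 15], largely for unequal variances, where it admits rules that are not minimax. The *best* risks under a normal prior and under a uniform prior on a sphere are compared in [9, 12]. We know of no earlier bound on the ordinary risk of an arbitrary symmetric ensemble minimax rule.

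Write $S=\|x\|^2$ and $r=\sqrt S$. A *symmetric* rule is one of the form

$$\delta=(1-\hat B(S))x=\psi(r)\,x/r. \tag{1.2}$$

For absolutely continuous $\hat B$, with integrable terms, Stein's identity [17] gives

$$kR(\theta,\delta)=E_\theta U(S),\qquad U=k+S\hat B^2-2k\hat B-4S\hat B'. \tag{1.3}$$

We say that $\theta$ *matches* $B$ if $\|\theta\|^2=kA$. The rule $Cx$ then has risk $C$ at $\theta$ too, and

$$E_\theta S=E_BS=\frac kB,\qquad \operatorname{var}_BS=\frac{2k}{B^2},\qquad \operatorname{var}_\theta S=\sigma^2\frac{2k}{B^2}, \tag{1.4}$$

where

$$\sigma=\sigma(B)=\sqrt{B(2-B)},\qquad \gamma=\gamma(B)=B/\sigma=\sqrt{B/(2-B)} .$$

Thus $S$ is more concentrated under $\theta$ than under $B$. Poor behavior on a short range of $S$ is penalized about $1/\sigma$ times as heavily in the ordinary risk as in the Bayes risk. Our constants all come from this factor.

We write $p_\theta$ and $p_B$ for the densities of $S$, and $\|\cdot\|_\theta$ and $\|\cdot\|_B$ for root mean squares. The letters $c$ and $K$ denote positive constants that may change from line to line.

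*Lemma 1:* Let $\theta$ match $B$, and put $r_0=\sqrt{k/B}$. Then

$$\|r-r_0\|_\theta\le2,\qquad \|r-r_0\|_B\le\sqrt{2/B},\qquad E_\theta\frac1S\le\frac B{k-2}=E_B\frac1S. \tag{1.5}$$

For a symmetric rule put $D=\psi(r)-Cr$. If $\|D\|_\theta<\infty$, then

$$\big|\,kR(\theta,\delta)-kC-\|D\|_\theta^2\,\big|\le2\|D\|_\theta. \tag{1.6}$$

*Proof:* The first two bounds follow from $|r-r_0|\le|S-r_0^2|/r_0$ and (1.4). The third is known [7]. It follows by integrating over $t>0$ the inequality

$$E_\theta e^{-tS}=(1+2t)^{-k/2}e^{-kAt/(1+2t)}\le(1+2t/B)^{-k/2}.$$

Now let $z=x-\theta$ and $N=Br-z\cdot x/r$. Then $\|\delta-\theta\|^2=\|Cx-\theta\|^2+D^2-2DN$. Two integrations by parts give

$$E_\theta\frac{(z\cdot x)^2}{S}=1+E_\theta\sum_{i,j}\partial_i\partial_j\frac{x_ix_j}S=1+(k-1)(k-2)E_\theta\frac1S .$$

Hence $E_\theta N^2=E_\theta[(z\cdot x)^2/S]-kB\le1-B$, and (1.6) follows from the Schwarz inequality.

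## 2. A BOUND ON THE ORDINARY RISK

Let $m_B(x)$ be the marginal density of $x$ under the normal prior. Let $m_\pi(x)$ be the marginal density under the uniform distribution $\pi$ on the matching sphere $\|\theta\|^2=kA$. Put $L=m_\pi/m_B$ and $\Lambda=\sup_xL(x)$.

*Lemma 2:* For $0<B<1$,

$$B\Lambda\le\gamma\,e^{1/(6k)}\sqrt{1+8\gamma^2/k}\le\gamma\,(1+5/k). \tag{2.1}$$

*Proof:* Put $n=k/2$, and define the noncentral gamma density

$$g_\lambda(y)=e^{-\lambda-y}\sum_{j\ge0}\frac{\lambda^jy^{n+j-1}}{j!\,\Gamma(n+j)} .$$

By Bayes' theorem, $L(x)$ is the ratio of the posterior to the prior density of $\|\theta\|^2$ at $kA$, both computed under the normal prior. A priori $\|\theta\|^2/2A$ has density $g_0$. Given $x$, $\|\theta\|^2/2C$ has density $g_\lambda$ with $\lambda=CS/2$. Therefore

$$BL(x)=g_\lambda(n/B)/g_0(n). \tag{2.2}$$

Hankel's formula for $1/\Gamma$ [1, 6.1.4], applied term by term, gives

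$$g_\lambda(y)=\frac1{2\pi i}\int e^{y(z-1)+\lambda(1/z-1)}z^{-n}\,dz$$

along the parabola $z=1-v^2+iv$, $-\infty<v<\infty$. On this path

$$|z|^2=1-v^2+v^4\ge e^{-v^2},\qquad \operatorname{Re}(1/z)=(1-v^2)/|z|^2\le1 .$$

So for $y\ge n$ and every $\lambda\ge0$,

$$g_\lambda(y)\le\frac1{2\pi}\int e^{-(2y-n)v^2/2}\sqrt{1+4v^2}\,dv\le\left[\frac{1+4/(2y-n)}{2\pi(2y-n)}\right]^{1/2},$$

the last step by Jensen's inequality. At $y=n/B$ we have $2y-n=n/\gamma^2$. Stirling's formula gives $g_0(n)\ge(2\pi n)^{-1/2}e^{-1/(12n)}$. Substitution in (2.2) proves the first inequality, and $\gamma\le1$ gives the second.

*Theorem 1:* Let $k\ge3$, let $\delta$ be symmetric, and let $\theta$ match $B$. Then

$$R(\theta,\delta)\le 1-B+\Big(1+\frac5k\Big)\sqrt{\frac B{2-B}}\;\mathrm{RSL}(B,\delta)+\frac{2(1-B)}k. \tag{2.3}$$

For an arbitrary rule the same bound holds for the average of $R(\theta,\delta)$ over the matching sphere.

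*Proof:* If $B=1$ then $R(0,\delta)=\mathrm{RSL}(1,\delta)$, so we may assume that $B<1$ and that the RSL is finite. Let $\ell=\log L$ and $u=\log\Lambda-\ell\ge0$.

Up to a constant, $\ell(x)+C\|x\|^2/2$ equals the convex function $\log\int e^{\theta\cdot x}d\pi(\theta)$. Hence

$$\log\Lambda\ge\ell(x+\nabla\ell/C)\ge\ell(x)+\|\nabla\ell\|^2/2C,$$

that is, $\|\nabla\ell\|^2\le2Cu$.

The posterior mean under $\pi$ is $Cx+\nabla\ell$. With $\Delta=\delta-Cx$, the average risk $\bar R$ over the sphere therefore satisfies

$$k\bar R=kC+E_\pi\big[\|\Delta\|^2-2\Delta\cdot\nabla\ell\big].$$

By (1.1), $\Lambda kB\,\mathrm{RSL}=E_\pi e^u\|\Delta\|^2$. Since $e^u-1\ge u$,

$$k\bar R-kC-\Lambda kB\,\mathrm{RSL}\le E_\pi\big[-u\|\Delta\|^2+2\sqrt{2Cu}\,\|\Delta\|\big]\le2C .$$

Now apply Lemma 2. A symmetric rule has constant risk on the sphere, which gives (2.3).

The term $1-B$ in (2.3) is the risk at $\theta$ of the best multiple of $x$. So any symmetric rule whose RSL is uniformly $O(1/k)$ comes within $O(1/k)$ of that oracle at every $\theta$. No smoothness or monotonicity is needed.

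## 3. RULES WHICH ATTAIN THE BOUND

Let $M_k(\rho)$ be the supremum of $R(\theta,\delta)$ over all $\theta$ and all symmetric rules with $\sup_B\mathrm{RSL}(B,\delta)\le\rho$. Define

$$\mu(\rho)=\max_{0\le B\le1}\{1-B+\rho\gamma(B)\}=\max_{0\le\gamma\le1}\Big\{\frac{1-\gamma^2}{1+\gamma^2}+\rho\gamma\Big\}.$$

Then $\mu(\rho)>1$ for every $\rho>0$. For $\rho=1$ the maximum occurs at the real root of $\gamma^3+\gamma^2+3\gamma=1$. This gives $B=.1607\ldots$ and $\mu=\mu(1)=1.13488\ldots$.

Our examples alter a good rule on a thin shell. Let $f_k$ be the $\chi^2_k$ density.

*Lemma 3:* Let $\delta$ be symmetric, with finite risks and with $\psi$ continuous on $(0,\infty)$. Fix $S_0>0$ and $w>0$. Form $\delta_\nu$ by adding $\sqrt{w/\nu}$ to $\psi$ when $S_0\le S\le S_0+\nu$. As $\nu\to0$,

$$kR(\theta,\delta_\nu)\to kR(\theta,\delta)+w\,p_\theta(S_0),$$

$$k\,\mathrm{RSL}(B,\delta_\nu)\le k\,\mathrm{RSL}(B,\delta)+(w+o(1))\max_{S_0\le S\le S_0+\nu}f_k(BS),$$

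with $o(1)$ uniform in $B$.

*Proof:* On the shell, both $\|\delta-\theta\|^2$ and $\|\delta-Cx\|^2$ increase by $w/\nu+O(\nu^{-1/2})$, the latter uniformly in $C$. Use (1.1) and $p_B(S)=Bf_k(BS)$.

*Theorem 2:* For $k\ge3$ and $2/k\le\rho\le1$,

$$M_k(\rho)\le\mu(\rho)+5/k .$$

For fixed $\rho\in(0,1]$, $M_k(\rho)=\mu(\rho)+O(1/k)$ as $k\to\infty$.

*Proof:* Since $C\le1-\gamma^2\le2(1-\gamma)$, Theorem 1 gives

$$R(\theta,\delta)\le C+\rho\gamma+5/k, \tag{3.1}$$

which proves the upper bound.

For the lower bound, fix $B$, take $\theta=(\sqrt A,\dots,\sqrt A)$, and apply Lemma 3 to $\delta^1$ with $S_0=k/B$. Stirling's formula gives $\max f_k\le[4\pi(k-2)]^{-1/2}$. The choice $w=(k\rho-3)\sqrt{4\pi(k-2)}$ therefore keeps the RSL below $\rho$ when $\nu$ is small.

By (1.3) and (1.5), $R(\theta,\delta^1)=1-(k-2)^2E_\theta(1/S)/k\ge C$. Also $S$ is a sum of $k$ independent variables with a fixed distribution. The Edgeworth expansion of its density [11, XVI.2], evaluated at the mean, gives

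$$p_\theta(S_0)=\gamma(4\pi k)^{-1/2}(1+O(1/k)).$$

Hence $\lim_{\nu\to0}R(\theta,\delta_\nu)\ge C+\rho\gamma-O(1/k)$. This holds for each $B$, and in particular for the maximizing one.

An ordinary shrinkage rule comes close to the extreme. Use the positive part James–Stein rule, except that the estimate is $0$ when $|S-6.25k|\le.4\sqrt k$. By (1.1) its RSL is at most

$$2/k+(C/B)^2\operatorname{prob}\{|\chi^2_{k+2}/B-6.25k|\le.4\sqrt k\}.$$

This tends to 0 uniformly outside any neighborhood of $B=.16$. At $B=.16$ put $z=.4B/\sqrt2$. By the central limit theorem, the supremum of the bound tends to $(C/B)^2(2\Phi(z)-1)=.9948\ldots$, so the rule is ensemble minimax for large $k$. By (1.6), its risk at the matching $\theta$ tends to $C+(C^2/B)(2\Phi(z/\sigma)-1)=1.133\ldots$.

Even the minimax value of the RSL does not ensure ordinary minimaxity.

*Theorem 3:* For every $k\ge3$ there is a symmetric rule which has $\mathrm{RSL}(B,\delta)<2/k$ for all $B\in(0,1]$ and is not minimax.

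*Proof:* Constants here may depend on $k$. Let $\alpha=1/5$, and start from $\hat B=(k-2)(1-aS^{-\alpha})/S$. With $W\sim\chi^2_k$, (1.1) gives

$$k\,\mathrm{RSL}=2-2a(k-2)B^\alpha E\Big[W^{-\alpha}\Big(\frac{k-2}W-1\Big)\Big]+a^2(k-2)^2B^{2\alpha}EW^{-1-2\alpha}.$$

Both expectations are finite. The first is positive, being the covariance of two decreasing functions of $W$. For a small fixed $a>0$ we thus have $k\,\mathrm{RSL}\le2-cB^\alpha$.

In (1.3), $S(U-k)$ is a quadratic in $S^{-\alpha}$ which is bounded below. By (1.5) this rule therefore has $kR(\theta,\delta)\ge k-K\|\theta\|^{-2}$.

Take $\|\theta\|$ large. By Chebyshev's inequality there is an $S_0$ of order $\|\theta\|^2$ with $p_\theta(S_0)\ge c/\|\theta\|$. Since $f_k(t)\le Kt^\alpha$, Lemma 3 with $w$ a small multiple of $S_0^{-\alpha}$ keeps $k\,\mathrm{RSL}<2$ for all $B$. It increases $kR(\theta,\delta)$ by at least $c\|\theta\|^{-7/5}$, which exceeds $K\|\theta\|^{-2}$.

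## 4. ADMISSIBLE RULES AND HIERARCHICAL BAYES RULES

The rules of Section 3 are inadmissible. We now ask how much of the excess risk remains for rules one would actually use.

Call a symmetric rule *monotone* if $\psi$ is nonnegative and nondecreasing. Brown [5] showed that every admissible rule is generalized Bayes, and hence is almost everywhere the gradient of a convex function. Restricting this function to a line through the origin shows that admissible symmetric rules are monotone.

Call a symmetric rule *strongly monotone* if $\hat B$ is nonincreasing with values in $[0,1]$. Such a rule is monotone. A *hierarchical Bayes* rule comes from a prior distribution on $B$. It has $\hat B=E(B|S)$ and $\hat B'=-\operatorname{var}(B|S)/2$, so it is strongly monotone. The truncated Bayes rules of [10] are strongly monotone as well. Put

$$\epsilon=\sqrt{2\log k/k}.$$

*Theorem 4:* As $k\to\infty$, the supremum of $R(\theta,\delta)$ over all $\theta$ and over the ensemble minimax rules in a given class is

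(a) $1+(1+o(1))\,\epsilon$ for the monotone rules, and also for the admissible symmetric rules;

(b) $1+(6-4\sqrt2+o(1))\,\epsilon$ for the strongly monotone rules, and also for the proper hierarchical Bayes rules.

We prove the upper bounds here, after two lemmas. Proper Bayes rules which attain them are constructed in Section 5.

*Lemma 4:* Let $\theta$ match $B$, and put $Y=BS/k$. For fixed $a>0$ and either sign, uniformly in $\theta$,

$$\operatorname{prob}_\theta\{\pm(Y-1)>a\sigma\epsilon\}=k^{-a^2/2+o(1)}.$$

The case $\theta=0$ covers $Y=\chi^2_k/k$, with $\sigma=1$.

*Proof:* The $j$th cumulant of $S$ is $2^{j-1}(j-1)!\,(k+j\|\theta\|^2)\le2^jj!\operatorname{var}_\theta S$, and $\operatorname{var}_\theta S\ge2k$. The standardized version $Z$ of $S$ therefore has $\log Ee^{tZ}=t^2/2+O(|t|^3/\sqrt k)$ for $|t|\le\sqrt k/2$. The event in question is $\pm Z>a\sqrt{\log k}$. Apply the Gärtner–Ellis theorem [8] with speed $\log k$, along an arbitrary sequence of $\theta$.

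*Lemma 5:* Let $j(r)=r-k/r$ and $\eta>0$. For large $k$, every monotone ensemble minimax rule satisfies, for all $r\ge\sqrt k$,

$$|\psi(r)-j(r)|\le k/r+K\epsilon r, \tag{4.1}$$

$$|\psi(r)-j(r)|\le(1+\eta)k/r+K_\eta k^{1/4}. \tag{4.2}$$

*Proof:* Let $Q(z)=\operatorname{prob}\{|\chi_k-\sqrt k|\le z\}$. Given $t\ge\sqrt k$, take $B=k/t^2$. Then $Ct=j(t)$, and (1.1) gives $\|\psi-Cr\|_B\le k/t$. Restrict this mean square to the event $|r-t|\le H$, where $0<H<t$, and use monotonicity. The result is

$$\max\{\psi(t-H)-j(t),\ j(t)-\psi(t+H)\}\le H+(k/t)\,Q(H\sqrt k/t)^{-1/2}.$$

Now fix $r\ge\sqrt k$ and $H\le r/4$. To bound $\psi(r)$ above, use $t=r+H$. To bound it below, use $t=r-H$ if $r\ge\sqrt{2k}$, and otherwise use $j-\psi\le j\le k/r$. Since $0<j'\le2$ on $[\sqrt k,\infty)$,

$$|\psi(r)-j(r)|\le3H+\frac k{(r-H)\sqrt{Q(z)}},\qquad z=\frac{H\sqrt k}{2r}.$$

For $H=2\epsilon r$, Lemma 4 gives $1-Q(z)=o(1/k)$, and (4.1) follows.

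For $H=k^{1/4}$ we have $H/r\le k^{-1/4}$ and $k/r=2zk^{1/4}$. By (1.5), $Q(z)\ge1-2/z^2$, which proves (4.2) when $z$ exceeds some $z_\eta$. For $z\le z_\eta$ use $Q(z)\ge c\min(z,1)$. This holds because, by Stirling's formula, the $\chi_k$ density is bounded below within distance 1 of $\sqrt k$. Then $z/\sqrt{Q(z)}$ is bounded, and (4.2) again follows.

*Proof of the upper bounds in Theorem 4:* Take a sequence of monotone ensemble minimax rules and a sequence of points $\theta$, with matching values $B$. Fix $\eta\in(0,1)$. By passing to subsequences it is enough to treat three cases.

*Case 1: $B=O(\epsilon)$.* For $r\ge\sqrt k$ write $D=(\psi-j)+(Br-k/r)$. By (1.5),

$$\|k/r\|_\theta\le(1+o(1))\sqrt{kB},\qquad \|Br-k/r\|_\theta^2\le2kB/(k-2).$$

For $r<\sqrt k$, monotonicity and (4.1) give $|D|\le2\sqrt k$. By (1.5) this event has probability $O(1/k)$. Hence (4.2) gives $\|D\|_\theta\le(1+2\eta)\sqrt{kB}+O(k^{1/4})$. By (1.6),

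$$R(\theta,\delta)\le1+8\eta B+o(\epsilon).$$

As $\eta$ is arbitrary, $R(\theta,\delta)\le 1+o(\epsilon)$.

*Case 2: $C\le2\epsilon$.* Here $\gamma=B(1-C^2)^{-1/2}=B+O(\epsilon^2)$, so (3.1) gives $R(\theta,\delta)\le1+O(\epsilon^2)$.

*Case 3: $B/\epsilon\to\infty$ and $C>2\epsilon$.* We first reduce the risk to the mean of a function whose sublevel sets are intervals. We then compare that mean with its value under a slightly shifted normal prior.

Let $\xi=|r-r_0|$. Since $j(r_0)=Cr_0$ and $k/r_0=Br_0$, (4.1) gives

$$|\psi(r)-Cr_0|\le(B+K\epsilon)r_0+K\xi \tag{4.3}$$

for $r\ge\sqrt k$. This extends to $r<\sqrt k$, because there $0\le\psi(r)\le\psi(\sqrt k)$ and $Cr_0=j(r_0)-j(\sqrt k)\le2\xi$.

Put $\phi=\psi/r_0$ in part (a) and $\phi=1-\hat B$ in part (b). In both parts $\phi$ is nondecreasing, $|r_0\phi-\psi|\le\xi$, and $|D-r_0(\phi-C)|\le\xi$. Let

$$V=(\phi-C)^2/B .$$

Every sublevel set of $V$ is an interval. From (4.3) and $\epsilon\le B$,

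$$V\le B+K\epsilon+K(1+\xi^2)/\sqrt k. \tag{4.4}$$

In particular $E_\theta V=O(1)$. Since $\|D\|_\theta\le(kE_\theta V)^{1/2}+2$, (1.6) gives

$$R(\theta,\delta)\le C+E_\theta V+O(k^{-1/2}). \tag{4.5}$$

Keep $Y=BS/k$, and define

$$d=(1-\sigma+\eta)\epsilon,\qquad u=\sigma\eta\epsilon/4,\qquad B_\pm=B/(1\pm d).$$

Both $B_\pm$ are less than 1, since $d\le2\epsilon<C$.

The ratio $p_\theta/p_{B_\pm}$ is an exponential function of $S$ multiplied by

$$\sum_{i\ge0}\frac{(\|\theta\|^2S/4)^i\,\Gamma(k/2)}{i!\,\Gamma(k/2+i)}=\prod_{m\ge1}\Big(1+\frac{\|\theta\|^2S}{\zeta_m^2}\Big),$$

where the $\zeta_m$ are the positive zeros of the Bessel function $J_{k/2-1}$ [1, 9.5.10]. So the ratio is log-concave, and $\{p_\theta\ge p_{B_\pm}\}$ is an interval.

Under $B_-$ we have $Y\sim(1-d)\chi^2_k/k$. Lemma 4 gives the following probabilities.

| Event | Under $\theta$ | Under $B_-$, at most |
|---|---|---|
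| $Y>1+\sigma\epsilon$ | $k^{-1/2+o(1)}$ | $k^{-(1+\eta)^2/2+o(1)}$ |
| $1-2u\le Y<1-u$ | $k^{-\eta^2/32+o(1)}$ | $k^{-\eta^2/8+o(1)}$ |

For large $k$ each event is more probable under $\theta$, and so meets the interval $\{p_\theta\ge p_{B_-}\}$. That interval therefore contains $1-u\le Y\le1+\sigma\epsilon$. It follows that, with $B'=B_-$,

$$\operatorname{prob}_{B'}\{Y\in E\}\le\operatorname{prob}_\theta\{Y\in E\}+o(k^{-1/2}) \tag{4.6}$$

uniformly over sets $E\subset[1-u,\infty)$. Reflecting the two events about 1 gives (4.6) with $B'=B_+$ for sets $E\subset(0,1+u]$.

Let $F$ be the larger of the values of $V$ at $Y=1\pm u$. At these points $\xi\le r_0u=O(\sqrt{\log k})$, so $F=O(1)$ by (4.4). Between them $V\le F$. Since $\operatorname{prob}_\theta\{|Y-1|>u\}\to0$, (4.4) also gives

$$E_\theta\big[(V-B)_+;\,|Y-1|>u\big]=o(\epsilon). \tag{4.7}$$

If $F\le B$, then $E_\theta V\le B+o(\epsilon)$, and (4.5) finishes the argument.

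Suppose $F>B$. The interval $\{V<F\}$ omits one of the points $1\pm u$, so it lies in $[1-u,\infty)$ or in $(0,1+u]$. Choose $B'$ accordingly. By (4.7), and then by (4.6) applied to the level sets of $(F-V)_+$,

$$E_\theta V\le F-E_\theta(F-V)_++o(\epsilon)\le F-E_{B'}(F-V)_++o(\epsilon)\le E_{B'}V+o(\epsilon). \tag{4.8}$$

It remains to use ensemble minimaxity at $B'$. Put $r_0'=\sqrt{k/B'}=r_0\sqrt{1\pm d}$. In part (a), (1.1) and (1.5) give

$$\|\psi-j(r_0)\|_{B'}\le\sqrt{kB'}+\sqrt{2/B'}+|j(r_0')-j(r_0)| .$$

Dividing by $r_0$ and expanding in $d$,

$$\|\phi-C\|_{B'}\le B+(1+2B)d/2+o(\epsilon).$$

In part (b) we have $r_0'|\hat B-B'|\le r|\hat B-B'|+|r-r_0'|$. Hence $\|\hat B-B'\|_{B'}\le B'+\sqrt{2/k}$, and

$$\|\phi-C\|_{B'}\le B+2Bd+o(\epsilon).$$

Square these bounds, divide by $B$, and note that $\epsilon^2/B=o(\epsilon)$. With (4.5) and (4.8) we obtain

$$R(\theta,\delta)\le1+\kappa\,(1-\sigma+\eta)\epsilon+o(\epsilon),$$

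where $\kappa=1+2B$ in part (a) and $\kappa=4B$ in part (b).

In part (a), $\sigma\ge\sqrt B$ and $1+2B\ge2\sqrt B$ give $\kappa(1-\sigma)\le1$. In part (b), $C^2+\sigma^2=1$ gives

$$4(1-C)(1-\sigma)=2(C+\sigma-1)^2\le2(\sqrt2-1)^2=6-4\sqrt2 .$$

Letting $\eta\to0$ proves both upper bounds.

## 5. PROPER BAYES RULES WITH THE LARGEST RISK

Write $y=S/k$, $\tau(y)=y\hat B(ky)$, and $G=\tau(\tau-2)$. Apart from a factor $(k-2)/k$, $\tau$ is the function in Baranchik's condition [3, 10].

*Lemma 6:* If $|\tau|\le K$ and $\theta$ matches $B$, then uniformly in $B$,

$$\mathrm{RSL}(B,\delta)=1+E_BG+O(k^{-1/2}),\qquad R(\theta,\delta)=1+B\,E_\theta G+O(k^{-1/2}).$$

*Proof:* With $Y=By$ we have $D^2/kB=Y+G+\tau^2(1/Y-1)$. Under either distribution $EY=1$ and $E(1/Y)\le k/(k-2)$. Therefore

$$\big(E|1/Y-1|\big)^2\le E\frac{(1-Y)^2}Y\;E\frac1Y\le\frac{2k}{(k-2)^2}.$$

Now use (1.1) and (1.6).

Our prior is a mixture of two priors $\pi_0$ and $\pi_1$, whose Bayes rules have functions $\tau_0$ and $\tau_1$. The mixture follows $\tau_1$ until it slightly exceeds 2, and then drops to $\tau_0$, which is near 1. We place the drop so that it is just frequent enough to rescue the Bayes risk, but too rare to rescue the ordinary risk.

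For $\pi_0$ let $B$ be uniform on $(0,1)$, one of the priors of Strawderman [18]. Then $\tau_0(y)=E(W|W<y)$ with $W\sim\chi^2_{k+2}/k$, and uniformly in $y$,

$$\tau_0(y)=\min(y,1)+O(k^{-1/2}). \tag{5.1}$$

For $y\ge1$ this holds because $\operatorname{prob}\{W<1\}\ge c$ and $E|W-1|=O(k^{-1/2})$. For $y<1$ it holds because $W/y$, given $W<y$, is stochastically larger than it is at $y=1$.

For part (b), let $\pi_1$ be the normal prior with $B=2-\sqrt2$. Then $\tau_1(y)=t(y)$, where $t(y)=(2-\sqrt2)y$.

For part (a), let $\pi_1$ be uniform on $\|\theta\|^2=ka$, with $a\ge2$ fixed. Its Bayes rule has $\psi(r)=\sqrt{ka}\,I_n(z)/I_{n-1}(z)$, where $n=k/2$ and $z=r\sqrt{ka}$. We use Amos's bounds [2] on the modified Bessel functions,

$$\frac z{n+\sqrt{n^2+z^2}}\le\frac{I_n(z)}{I_{n-1}(z)}\le\frac z{n-1+\sqrt{(n-1)^2+z^2}} .$$

Writing $y=v+av^2$ with $v>0$, they give

$$\tau_1(y)=t(y)+O(v/k),\qquad t(y)=y-av=v+av(v-1). \tag{5.2}$$

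This $t$ is negative up to $y_*=a-1$, where $v=1-1/a$, and increases from there on.

In both cases define $y_0$ by $t(y_0)=2$, and put $\sigma_0=\sigma(1/y_0)$. Then $y_0>2$ and $t'(y_0)>0$. Fix $\eta\in(0,1/3)$, and set

$$y_1=y_0\{1+(1-\eta)\epsilon\},\qquad y_2=y_0\{1+(1-2\eta)\epsilon\}.$$

Choose the mixing weights so that the posterior probability $\Pi(y)$ of $\pi_1$ equals $1/2$ at $y_1$. The resulting Bayes rule $\delta$ is symmetric. It is admissible, being the unique Bayes rule for a proper prior. In part (b) it is a hierarchical Bayes rule.

*Lemma 7:* For large $k$, $\delta$ is ensemble minimax, and

$$\sup_\theta R(\theta,\delta)\ge1+2t'(y_0)(1-\sigma_0-3\eta)\epsilon+o(\epsilon).$$

*Proof:* A Bayes rule with marginal density $m(x)$ has $\hat B=-2\,d\log m/dS$. Hence

$$\tau=\Pi\tau_1+(1-\Pi)\tau_0,\qquad \log\frac{\Pi}{1-\Pi}=\frac k2\int_y^{y_1}\frac{\tau_1(z)-\tau_0(z)}z\,dz. \tag{5.3}$$

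We establish three properties for large $k$.

(i) *$\tau$ is bounded, and $G\le-1/2$ for $y\ge y_1$.* Boundedness for $y\le y_1$ is clear. For $y\ge y_1$ we have $\tau_0+1/2\le\tau_1\le y$, so $\Pi\le\min\{1/2,(y_1/y)^{k/4}\}$. If $y\le y_1(1+\epsilon)$ then $\tau_1=2+o(1)$. Otherwise $\Pi\tau_1\le y_1(1+\epsilon)^{1-k/4}\to0$. Thus $1-o(1)\le\tau\le3/2+o(1)$ for all $y\ge y_1$.

(ii) *For $y\ge1/2$,*

$$G\le-c(y_0-y)_++K(y-y_0)_++Kk^{-1/2}. \tag{5.4}$$

By (i) we need only consider $[1/2,y_1]$. There $\tau\le\max(t,1)+O(k^{-1/2})$, so it suffices to show that $\tau\ge c$. This is immediate in part (b).

In part (a), $2/k$ times the log odds in (5.3) converges uniformly on $[1/2,y_0]$ to

$$T(y)=\int_y^{y_0}\frac{t(z)-\min(z,1)}z\,dz ,$$

which increases on $[1/2,y_*]$. Let $v_0\in(1,1+1/a)$ correspond to $y_0$. The substitution $z=v+av^2$ gives

$$T(y_*)=J(v_0)-J(1-1/a),\qquad J(v)=v-1-\log v+a(v-1)^2 .$$

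Since $J(v_0)<J(1+1/a)<J(1-1/a)$, we have $T(y_*)<0$. So $\Pi\to0$ uniformly on an interval extending from $1/2$ to a little beyond $y_*$, and there $\tau=\tau_0+o(1)$. On the rest of $[1/2,y_1]$ both $\tau_0$ and $\tau_1$ exceed a positive constant.

(iii) *For $y_0-c\le y\le y_2$, $\tau=t(y)+O(k^{-1/2})$.* Indeed $\tau_1-\tau_0\ge1/2$ near $y_0$, so the log odds are at least $c\eta k\epsilon$ on this range.

We now check ensemble minimaxity by Lemma 6. The event $y<1/2$ has probability $O(1/k)$ under every $B$ and may be ignored.

If $1/B\ge y_0(1-\eta\epsilon/2)$, Lemma 4 gives

$$\operatorname{prob}_B\{y\ge y_1\}\ge k^{-(1-\eta/2)^2/2+o(1)},$$

which is of larger order than $\epsilon$. On this event $G\le-1/2$, while $G\le K\epsilon$ on $[1/2,y_1]$. So $\mathrm{RSL}<1$.

If $1/B<y_0(1-\eta\epsilon/2)$, then $E_B|y-1/B|=O(k^{-1/2})$. The right side of (5.4) is Lipschitz in $y$, so $E_BG\le-c\eta\epsilon+O(k^{-1/2})$. Again $\mathrm{RSL}<1$. Both conclusions are uniform in $B$.

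Finally, let $\theta$ match the value $B$ defined by

$$1/B=y_0\{1+(1-\sigma_0-3\eta)\epsilon\}.$$

Then $\sigma(B)\to\sigma_0$. The event $y>y_2$ is $Y>1+(\sigma_0+\eta+o(1))\epsilon$, which has probability $o(k^{-1/2})$ by Lemma 4. The event $y<y_0-c$ has probability $O(1/k)$. Outside these events, (iii) gives

$$G=2t'(y_0)(y-y_0)+O\big((y-y_0)^2+k^{-1/2}\big).$$

Since $G$ is bounded and $\operatorname{var}_\theta y=O(1/k)$,

$$E_\theta G=2t'(y_0)(1/B-y_0)+O(k^{-1/2}).$$

Lemma 6 gives the stated risk.

*Proof of the lower bounds in Theorem 4:* In part (b), $1/y_0=1-1/\sqrt2$ and $\sigma_0=1/\sqrt2$. Hence $2t'(y_0)(1-\sigma_0)=(2-\sqrt2)^2=6-4\sqrt2$.

In part (a), as $a\to\infty$ we have $t'(y_0)=1-a/(1+2av_0)\to1/2$ and $\sigma_0\to0$. So $2t'(y_0)(1-\sigma_0)\to1$.

In Lemma 7 let $k\to\infty$, then $\eta\to0$, and in part (a) then $a\to\infty$. This completes the proof of Theorem 4.

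## 6. MAKING AN ENSEMBLE MINIMAX RULE MINIMAX

The preceding examples depend on features of $\hat B$ which are narrow compared with the spread of $S$ under a normal prior. Averaging $\hat B$ over that spread removes the excess risk completely.

Let $\hat B^{1+}(S)=\min\{1,(k-2)/S\}$. Given a symmetric rule $\delta$, define

$$b(B)=E_B\hat B(S),\qquad \bar B(S)=\max\{0,\ b(\hat B^{1+}(S))\},\qquad \bar\delta=(1-\bar B(S))x. \tag{6.1}$$

In words, we fit the normal prior by the positive part estimate, average $\hat B$ over data drawn from the fitted model, and replace a negative average by 0. This is a parametric form of bagging [4]. Applied to $\delta^1$ it gives the positive part James–Stein rule. The proof below adapts the information inequality method of [14, 16].

*Theorem 5:* For every $k\ge3$ and every symmetric ensemble minimax rule $\delta$, the rule $\bar\delta$ is minimax. More precisely, for every $\theta$,

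$$R(\theta,\bar\delta)\le E_\theta\min\Big\{1,\ R\big(\hat B^{1+}(S),\delta\big)+\frac2k\hat B^{1+}(S)\Big\}, \tag{6.2}$$

where $R(\hat B^{1+}(S),\delta)$ is the Bayes risk function evaluated at $B=\hat B^{1+}(S)$.

*Proof:* By (1.1), $E_B(1/S)=B/(k-2)$, and the Schwarz inequality, $b$ is finite and

$$(k-2)(b/B-1)^2\le k\,\mathrm{RSL}(B,\delta)\le k. \tag{6.3}$$

As an expectation in an exponential family, $b$ is smooth, with

$$2Bb'=kb-B\,E_B\hat BS .$$

Since $|E_B(\hat B-B)S|\le k$, both $b$ and $Bb'$ are bounded. So (1.3) applies to $\bar\delta$, and we write $\bar U$ for its function $U$. A further use of the Schwarz inequality gives

$$kR(B,\delta)=k+E_B\hat B^2S-2B\,E_B\hat BS\ge k+\frac{k-2}Bb^2-2kb+4Bb'. \tag{6.4}$$

Now put $B=\hat B^{1+}(S)$. We show that $\bar U(S)\le\min\{k,\ kR(B,\delta)+2B\}$ for almost every $S$.

If $b(B)>0$ and $S>k-2$, then $S=(k-2)/B$ and $S\bar B'=-Bb'$. So $\bar U$ is exactly the right side of (6.4), and $\bar U\le kR(B,\delta)\le k$.

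If $b(B)>0$ and $S<k-2$, then $B=1$ and $\bar B$ is the constant $b=b(1)$. Hence

$$\bar U\le k+(k-2)b^2-2kb=(k-2)(b-1)^2+2-4b .$$

By (6.3), $b\le2k/(k-2)$, so the middle expression is at most $k$. Also by (6.3), the last expression is at most $kR(1,\delta)+2$.

Where $b(B)\le0$ we have $\bar U=k$ almost everywhere. There (6.3) gives $\mathrm{RSL}(B,\delta)\ge1-2/k$, that is, $kR(B,\delta)+2B\ge k$.

Taking expectations proves (6.2).

*Note 1:* Corollary 1 of [10] can be written $R(\theta,\delta^1)=E_\theta R((k-2)/S,\delta^1)$, with the linear function $R(B,\delta^1)$ extended to $B>1$. Inequality (6.2) is a counterpart for every symmetric ensemble minimax rule. It does not assert that $\bar\delta$ dominates $\delta$.

*Note 2:* Without symmetry only the averaged form of Theorem 1 survives. Fix $k$ and a distant point $\theta$, and add to $\delta^1$ a constant vector of length $h$ on the ball $\|x-\theta\|\le1$. The marginal probability of this ball is at most $KB\|\theta\|^{2-k}$ for every $B$. By (1.1) and the triangle inequality, $h^2$ may be of order $\|\theta\|^{k-2}$ without destroying ensemble minimaxity. The risk at $\theta$ is then of the same order, so no bound holds over all ensemble minimax rules.
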